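# Finite group convolutions can learn every measure-preserving symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Portilheiro asked whether an ansatz of exactly equivariant models can learn an unknown symmetry together with its equivariant functions, and showed that some ansatzes cannot. We prove that for signals on a measure space, one ansatz succeeds for all measure-preserving symmetries at once: two-layer ReLU convolutional networks over finite groups of pixel permutations. Every group $G$ of measure-preserving transformations is, up to closure, a geometric limit of such finite groups, and the limits of their networks are exactly the continuous $G$-equivariant operators. No compactness, amenability or finite dimensionality is assumed. The result covers $SO(3)$, although $SO(3)$ is not a limit of its finite subgroups. We deduce a rule that consistently learns an operator and its symmetries from noisy samples, with exact equivariance at every step. We also identify a cost: the finite groups needed for a compact connected non-abelian Lie group have order superpolynomial in the inverse error.

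## 1 Introduction

### 1.1 Motivation

A group-convolutional network has its symmetry built in. When the symmetry is unknown, one would like to learn it along with the function. Portilheiro [Por22] made this task precise. An *ansatz* is a set of pairs $(f,G)$ with $f$ exactly $G$-equivariant, and a pair is *learnable* if it is a limit of pairs from the ansatz. One wants every equivariant pair to be learnable, and every group to be determined by its learnable equivariant functions. That paper shows that these goals conflict for certain ansatzes, and leaves the constructive problem open [Por22, §6].

A natural candidate is convolution over a learned finite permutation group, as in the weight-sharing method of Zhou, Knowles and Finn [ZKF21]. There are two reasons to expect it to fail.

The first is a shortage of finite groups. By Jordan's theorem, a limit of finite subgroups of $O(d)$ has abelian identity component (see also [Tur38]). In $SO(3)$, every finite subgroup that is neither cyclic nor dihedral has at most 60 elements.

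The second is drift. A slightly wrong generator can generate a completely wrong group, and exact invariance under that group can force a model to be nearly constant [Por22, §6].

Both obstacles can be avoided, because a sequence of transformations of an infinite-dimensional signal space need not accumulate anywhere. A finite group may have elements that take every coarse signal to fine-grained noise. These elements contribute nothing to the limit.

**Example 1.1.** Cut $S^2$ into $O(\epsilon^{-2})$ cells of equal area and diameter at most $\epsilon$. Cut $SO(3)$ likewise into $m=O(\epsilon^{-3})$ cells, with representatives $g_1,\dots,g_m$. By Hall's marriage theorem, $g_i$ is uniformly within $O(\epsilon)$ of a permutation $\sigma_i$ of the cells of $S^2$. Split each cell $z$ into $m$ equal pixels $(z,i)$, and let the symmetric group $S_m$ act by
$$\tau\cdot(z,i)=(\sigma_{\tau(i)}\sigma_i^{-1}z,\ \tau(i)).$$
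On the pixels with second coordinate $i$, this is within $O(\epsilon)$ of the rotation $g_{\tau(i)}g_i^{-1}$.

Given any rotation $g$, Hall's theorem provides $\tau$ with every $g_{\tau(i)}$ within $O(\epsilon)$ of $gg_i$. This $\tau$ approximates $g$. An arbitrary $\tau$ interleaves $m$ rotations, so that for Lipschitz signals $u,v$,
$$\langle\tau u,v\rangle=\frac1m\sum_i\langle g_{\tau(i)}g_i^{-1}u,v\rangle+O(\epsilon).$$
Thus $S_m$ approximates every rotation, and at coarse resolution all its elements look like mixtures of rotations.

The example uses a finite set of rotations that is nearly invariant under left multiplication. Such sets are unavailable for non-amenable groups, such as $SL_2(\mathbb R)$ acting on the plane. Our main construction obtains the same two properties for every group.

### 1.2 Summary of results

We use the notions of convergence from [Por22], recalled in Section 2. Sections 3 and 4 prove the main result.

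**Theorem 3.1 (informal).** *For every group $G$ of measure-preserving transformations, there are finite groups $\Gamma_n$ of pixel permutations converging to the closure of $G$. A continuous operator is $G$-equivariant if and only if it is a limit of $\Gamma_n$-convolutional networks.*

Distances between orbits also converge, so in the limit the finite groups identify no signals that $G$ keeps apart. Both goals above are therefore met, for all groups simultaneously (Corollary 3.5). With a learned change of basis, the theorem extends to every group of orthogonal operators (Corollary 3.6).

Section 5 passes from approximation to estimation.

**Theorem 5.1 (informal).** *There is a rule which, given noisy samples of an unknown Lipschitz operator, outputs finite groups and convolutional networks over them. Almost surely the networks converge to the operator, the groups recover all its symmetries in a prescribed σ-compact class, and no false symmetry appears in the limit.*

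The class may include all volume-preserving diffeomorphisms of a compact manifold. Section 6 shows that a quantitative tradeoff remains.

**Theorem 6.1 (informal).** *A finite group that approximates a compact connected non-abelian Lie group to accuracy $\epsilon$ has order superpolynomial in $1/\epsilon$.*

We make no claim of computational efficiency.

### 1.3 Related work

#### 1.3.1 Equivariant neural networks

Group convolution was developed in [CW16, KT18]. Universality for a *known* group is proved in various settings in [Yar18, Rav20, KS20], and we use the averaging argument of the first two. Yarotsky [Yar18] also approximates translations by grids. The constraint imposed by one group can accidentally impose a larger one. This is the symmetry non-uniqueness of [Por22], recently studied more broadly by Hume, Bamberger and Bronstein [HBB26].

#### 1.3.2 Learning symmetries

Zhou, Knowles and Finn [ZKF21] meta-learn weight-sharing patterns that can express any finite group convolution. Christie and Aston [CA24] select a subgroup of a known transformation group in nonparametric regression. Soleymani et al. [Sol+26] efficiently discover and enforce an unknown subgroup of a known finite group. To our knowledge, no earlier ansatz has been shown to learn all measure-preserving symmetries together with all their equivariant operators.

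#### 1.3.3 Approximation by finite groups

On proper metric spaces, limits of finite symmetry groups are severely restricted [Tur38, Gel13, BFT17]; see [Zam26] for recent work on limits of isometry groups. Our Section 6 follows the strategy of [BFT17], with the structure theorem of [BGT12] as its main input.

On the positive side, measure-preserving maps are limits of interval permutations [Hal44]. Representations and actions of free groups can be approximated by finite ones [LS04, Kec12], and abstract groups with left-invariant metrics have finite approximations [Dou18]. For our problem, approximating generators is not enough: we must control how *every* element of the finite group acts on signals. We do so using the mod 2 homology cover of a Cayley graph, an idea borrowed from Arzhantseva, Guentner and Špakula [AGŠ12], who used it for coarse embeddings.

## 2 Preliminaries

### 2.1 Signals and symmetries

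Let $(X,\mu)$ be a standard non-atomic σ-finite measure space, for example a sphere or a Euclidean space. After rescaling $\mu$, we identify it with $[0,1)$ or $[0,\infty)$. The group $\operatorname{Aut}(X,\mu)$ of invertible measure-preserving maps acts orthogonally on the real Hilbert space $H=L^2(X,\mu)$, by $gu=u\circ g^{-1}$.

Fix nonzero input and output spaces
$$U=H^{d_1},\qquad V=H^{d_2}\oplus\mathbb R^{d_3}.$$
An operator on $H$ acts on each signal channel, and as the identity on $\mathbb R^{d_3}$. Invariant functions are thus included among the equivariant maps $U\to V$.

Give the linear isometries of $H$ the strong operator topology, which on them equals the compact-open topology. It is separable and metrizable, and we fix a metric $d$ for it. Composition is continuous. If orthogonal operators converge weakly to an orthogonal operator, then they and their inverses converge strongly.

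We write $\overline G$ for the closure of $G$ among isometries. It may contain non-invertible elements, but $\overline G\cap\operatorname{Aut}(X,\mu)=G$ whenever $G$ is closed in $\operatorname{Aut}(X,\mu)$. For continuous $f:U\to V$, put
$$\operatorname{Sym}(f)=\{t\in\overline{\operatorname{Aut}(X,\mu)}:\ f\circ t=t\circ f\}.$$

### 2.2 Convergence

**Definition 2.1.** Groups $\Gamma_n$ *converge geometrically* to a set $S$ of isometries if:

1. every $t\in S$ is a limit of elements $\gamma_n\in\Gamma_n$;
2. every subsequential limit of elements $\gamma_n\in\Gamma_n$ lies in $S$.

For continuous maps $U\to V$, we write $f_n\to f$ for uniform convergence on compact sets. Equivalently, $f_n(w_n)\to f(w)$ whenever $w_n\to w$. The following is a case of [Por22, Proposition 3.4].

**Lemma 2.2.** *If $f_n\to f$, isometries $t_n\to t$, and $f_n\circ t_n=t_n\circ f_n$, then $f\circ t=t\circ f$.*

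*Proof.* We have $f(tw)=\lim f_n(t_nw)=\lim t_nf_n(w)=tf(w)$. ∎

### 2.3 The convolutional ansatz

The *pixels* of resolution $N$ are the intervals $[i/N,(i+1)/N)$ in $X$. A *pixel permutation* permutes finitely many of them by translations. It is also a pixel permutation at any resolution divisible by $N$.

**Lemma 2.3** (cf. [Hal44]). *Pixel permutations are dense in $\operatorname{Aut}(X,\mu)$.*

*Proof.* Let $A_i$ be the pixels of resolution $k!$ in $[0,k)$. The spans of their indicators increase with $k$ and have dense union. Given $g$, the disjoint sets $gA_i$ can be approximated arbitrarily well by disjoint finite unions $B_i$ of finer pixels, with $\mu(B_i)=\mu(A_i)$. Some pixel permutation takes each $A_i$ to $B_i$. ∎

**Definition 2.4.** A *pixel group* is a finite group $\Gamma$ of pixel permutations that acts freely on the pixels of some resolution in a window $[0,T)$, and fixes everything outside the window. Let $p_\Gamma$ be the orthogonal projection onto the span of the indicators of those pixels. A *$\Gamma$-convolutional network* is a map
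$$w\longmapsto\sum_{l=1}^{L}\sum_{\gamma\in\Gamma}\operatorname{ReLU}\big(\langle w,\gamma\phi_l\rangle+\beta_l\big)\,\gamma\psi_l ,$$
where $\phi_l\in p_\Gamma U$, $\psi_l\in p_\Gamma V$ and $\beta_l\in\mathbb R$.

Such a network is exactly $\Gamma$-equivariant. Since the action is free, a pixelated signal is a multichannel function on $\Gamma$. The network consists of a group convolution, a pointwise ReLU and a second group convolution, with sum pooling for scalar outputs. Our ansatz consists of these networks paired with their groups.

## 3 Learnability of all symmetries

We first state the main theorem and reduce it to a finite-dimensional approximation. We then interpret it.

**Theorem 3.1.** *For every subgroup $G\le\operatorname{Aut}(X,\mu)$ there are pixel groups $\Gamma_n$ such that:*

1. *$\Gamma_n\to\overline G$ geometrically;*
2. *$\operatorname{dist}(v,\Gamma_nu)\to\operatorname{dist}(v,Gu)$ for all $k$ and all $u,v\in H^k$;*
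3. *a continuous $f:U\to V$ is $G$-equivariant if and only if there are $\Gamma_n$-convolutional networks $f_n\to f$.*

For a finite-dimensional subspace $E\subset H$ and an operator $t$, let $t_E:E\to E$ be the restriction of $t$ followed by orthogonal projection onto $E$.

**Definition 3.2.** A finite group $\Gamma$ of orthogonal operators is an *$(E,\epsilon)$-model* of $G$ if:

- **(a)** for each $g\in G$ there is $\gamma\in\Gamma$ with $\|\gamma_E-g_E\|\le\epsilon$;
- **(b)** for each $\gamma\in\Gamma$ there is a convex combination $\kappa$ of elements of $G$ with $\|\gamma_E-\kappa_E\|\le\epsilon$.

The next result is proved in Section 4.

**Theorem 3.3.** *For all $G\le\operatorname{Aut}(X,\mu)$, $E$ and $\epsilon>0$, some pixel group $\Gamma$ is an $(E,\epsilon)$-model of $G$ and satisfies $\|(\mathrm{id}-p_\Gamma)|_E\|\le\epsilon$.*

*Proof of Theorem 3.1.* Choose finite-dimensional spaces $E_1\subset E_2\subset\cdots$ with dense union. Let $\Gamma_n$ be given by Theorem 3.3 for $(E_n,1/n)$. Then $p_n=p_{\Gamma_n}$ tends strongly to the identity.

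*The groups.* By (a), each $g\in G$ is a weak limit, and hence a strong limit, of elements $\gamma_n\in\Gamma_n$. Thus $d(t,\Gamma_n)\to0$ for every $t\in\overline G$.

For $\gamma\in\Gamma_n$, write the convex combination in (b) as $\mathbb E\,g_\gamma$, where $g_\gamma$ is a random element of $G$. For every isometry $t$,
$$\|tu-v\|^2=\|u\|^2+\|v\|^2-2\langle tu,v\rangle .$$
Approximating the signal channels of $u$ and $v$ by vectors of $E_n$, we obtain
$$\max_{\gamma\in\Gamma_n}\Big|\,\|\gamma u-v\|^2-\mathbb E\|g_\gamma u-v\|^2\Big|\longrightarrow0 \tag{1}$$
for fixed $u,v$ in $H^k$ or in $V$. Hence $\liminf\operatorname{dist}(v,\Gamma_nu)\ge\operatorname{dist}(v,Gu)$. The previous paragraph gives the matching upper bound, which proves assertion 2.

If $\gamma_n\to t$ along a subsequence, assertion 2 gives $\operatorname{dist}(tu,Gu)=0$ for every tuple $u\in H^k$. This says that $t\in\overline G$, and proves assertion 1.

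*Consistency of augmented data.* One direction of assertion 3 follows from Lemma 2.2. For the other, let $f$ be continuous and $G$-equivariant. Fix a dense sequence $(a_i)$ in $U$ and put $y_i=f(a_i)$.

Choose $m=m(n)\to\infty$ so slowly that, for large $n$, the maximum in (1) is at most $1/m$ for all the pairs $(a_i,a_j)$ and $(y_i,y_j)$ with $i,j\le m$. We claim that for every $v\in U$ and $\eta>0$ there is $\delta>0$ such that, for all large $n$, all $\gamma\in\Gamma_n$ and all $i\le m$,
$$\|\gamma a_i-v\|<\delta\quad\Longrightarrow\quad\|\gamma y_i-f(v)\|\le4\eta. \tag{2}$$

Choose $r>0$ such that $\|f(w)-f(v)\|\le\eta$ whenever $\|w-v\|\le2r$, and put $R=\|f(v)\|+\eta$. Choose $\delta$ with $5\delta^2<r^2$ and $20R^2\delta^2\le r^2\eta^2$. Fix $j$ with $\|a_j-v\|<\delta$. Take $n$ so large that $m\ge j$ and $1/m\le\min(\delta^2,\eta^2)$.

If $\|\gamma a_i-v\|<\delta$, then $\mathbb E\|g_\gamma a_i-a_j\|^2\le5\delta^2$. So the event $\|g_\gamma a_i-a_j\|\le r$ has probability at least $1-5\delta^2/r^2>0$. On this event, both $g_\gamma y_i=f(g_\gamma a_i)$ and $y_j$ are within $\eta$ of $f(v)$. In particular $\|y_i\|,\|y_j\|\le R$, so $\|g_\gamma y_i-y_j\|\le2R$ always. Therefore
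$$\|\gamma y_i-y_j\|^2\le4\eta^2+4R^2\frac{5\delta^2}{r^2}+\frac1m\le6\eta^2,$$
which gives (2).

*The networks.* With indices ranging over $\gamma\in\Gamma_n$ and $i\le m$, define
$$D_n(w)=\min_{\gamma,i}\|w-\gamma a_i\|,\qquad \lambda_{\gamma,i}(w)=\Big(D_n(w)+\frac1m-\|w-\gamma a_i\|\Big)_+,$$
$$h_n(w)=\frac{\sum_{\gamma,i}\lambda_{\gamma,i}(w)\,\gamma y_i}{\sum_{\gamma,i}\lambda_{\gamma,i}(w)}.$$
The denominator is at least $1/m$, and $h_n$ is continuous and $\Gamma_n$-equivariant.

Let $w_n\to v$. Density of $(a_i)$ gives $D_n(w_n)\to0$. Thus all points $\gamma a_i$ with nonzero weight at $w_n$ tend uniformly to $v$, and (2) gives $h_n(w_n)\to f(v)$. So $h_n\to f$, and therefore also $p_nh_np_n\to f$.

The map $p_nh_np_n$ is $\Gamma_n$-equivariant and factors through the finite-dimensional spaces $p_nU$ and $p_nV$. By the universal approximation theorem [Les+93], on the ball of radius $n$ it is within $1/n$ of some map
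$$F(w)=\sum_l\operatorname{ReLU}(\langle w,\phi_l\rangle+\beta_l)\,\psi_l,\qquad\phi_l\in p_nU,\quad\psi_l\in p_nV.$$
The average $f_n=|\Gamma_n|^{-1}\sum_\gamma\gamma\circ F\circ\gamma^{-1}$ satisfies the same bound and is a $\Gamma_n$-convolutional network. Hence $f_n\to f$. ∎

We record an estimate for use in Section 5.

**Lemma 3.4.** *If $f$ is $G$-equivariant and $\Lambda$-Lipschitz, then for each $j$ the networks just constructed satisfy*
$$\|f_n(w)-f(a_j)\|\le2\Lambda\|w-a_j\|+o(1),$$
*uniformly over $\|w-a_j\|\le1$.*

*Proof.* For every $g\in G$ we have $\|gy_i-y_j\|\le\Lambda\|ga_i-a_j\|$. By the choice of $m$, it follows that $\|\gamma y_i-y_j\|\le\Lambda\|\gamma a_i-a_j\|+o(1)$, uniformly in $\gamma\in\Gamma_n$ and $i\le m$.

A term with nonzero weight at $w$ satisfies $\|\gamma a_i-a_j\|\le2\|w-a_j\|+1/m$. This proves the estimate for $h_n$, at every $w$. Passing to $p_nh_np_n$ adds at most $2\Lambda\|p_na_j-a_j\|+\|p_ny_j-y_j\|$, and passing to $f_n$ adds at most $1/n$. ∎

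The two goals from the introduction now hold together.

**Corollary 3.5 (No tradeoff).** *For every $G\le\operatorname{Aut}(X,\mu)$:*

1. *every pair $(f,\overline G)$ with $f$ continuous and $G$-equivariant is learnable by the convolutional ansatz;*
2. *some such $f$ is Lipschitz and has $\operatorname{Sym}(f)=\overline G$.*

*Proof.* The first assertion is contained in Theorem 3.1. For the second, let $u(x)=e^{-x}$ and $\chi(w)=\min(1,\operatorname{dist}(w_1,Gu))$, where $w_1$ is the first input channel. Define $f$ by placing $\chi(w)$ in a scalar output, or $\chi(w)w_1/(1+\|w_1\|)$ in a signal output, with zeros elsewhere. This map is Lipschitz and commutes with $\overline G$.

If $t\in\operatorname{Sym}(f)$, then $f(tu,0,\dots,0)=0$, so $g_nu\to tu$ for some $g_n\in G$. Let $\varphi:\mathbb R\to\mathbb R$ be Lipschitz with $\varphi(0)=0$. The identity $t(\varphi\circ u)=\varphi\circ(tu)$ holds on $\operatorname{Aut}(X,\mu)$ and passes to its closure. Hence $g_n(\varphi\circ u)\to t(\varphi\circ u)$. The functions $\varphi\circ u$ are dense in $H$, so $g_n\to t$. ∎

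Some symmetries do more than move points. Examples are rotations of vector fields, and scalings or diffeomorphisms acting on half-densities. A change of basis accommodates them.

**Corollary 3.6.** *Theorem 3.1 holds for every group $G$ of orthogonal operators on $H$, if each pixel group and its networks may be conjugated by an orthogonal operator.*

*Proof.* The proof of Theorem 3.1 used only the conclusion of Theorem 3.3. To obtain that conclusion, we may replace $G$ by a countable dense subgroup.

The Gaussian construction gives a measure-preserving action of this group on $[0,1)$ and an equivariant linear isometry $J:H\to L^2[0,1)$ [Kec10, Appendix E]. Extend the action by the identity to $X$, and apply Theorem 3.3 to the subspace $JE$. Conjugate the resulting pixel group by an orthogonal operator on $H$ that agrees with $J$ on $E$. This preserves all the required estimates. ∎

## 4 Finite models

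To prove Theorem 3.3, we round finitely many elements of $G$ to pixel permutations. Short words in the rounded elements remain accurate, but long words may drift. We then refine the pixels so that every element not represented by a short word looks like an averaging operator.

### 4.1 Damping long words

In this subsection, finite sets carry the uniform probability measure.

**Lemma 4.1.** *For every $\epsilon\in(0,1)$ there is an integer $\ell\ge1$ with the following property. Let $Z$ be a finite set partitioned into classes. Let $B$ be the group of permutations preserving each class, let $\Pi$ be the operator averaging over each class, and let $S\subseteq B$.*

*Then there are a finite group $\Gamma$ acting freely on a finite set $W$, and a map $\pi:W\to Z$ with fibres of equal size, such that each $\gamma\in\Gamma$ satisfies*
$$\langle\gamma(u\circ\pi),v\circ\pi\rangle=c_\gamma\langle b_\gamma u,v\rangle+(1-c_\gamma)\langle\Pi u,v\rangle\qquad(u,v\in\mathbb R^Z) \tag{3}$$
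*for some $b_\gamma\in B$ and $c_\gamma\in[0,1]$. Moreover:*

1. *each $s\in S$ equals $b_\gamma$ for some $\gamma$ with $c_\gamma\ge1-\epsilon$;*
2. *if $c_\gamma>\epsilon$, then $b_\gamma$ is a product of at most $\ell$ elements of $S\cup S^{-1}$.*

It is essential that $\ell$ depends on $\epsilon$ alone.

*Proof.* Choose an integer $q\ge1/\epsilon$, an elementary abelian 2-group $A$ with $|A|\ge2/\epsilon$, and $\ell$ with $(1-1/q)^\ell\le\epsilon/2$.

*The group.* Consider the graph with vertex set $B$ and edge set $\mathcal E=B\times S$, where $(b,s)$ joins $b$ to $bs$. The group $B$ acts on it by left multiplication. Identify subsets of $\mathcal E$ with vectors in $\mathbb F_2^{\mathcal E}$, and let $\partial$ be the mod 2 boundary. Define
$$\Gamma=\{(\phi,b)\in\mathbb F_2^{\mathcal E}\rtimes B:\ \partial\phi=[1]+[b]\},\qquad(\phi,b)(\phi',b')=(\phi+b\phi',bb').$$
This finite set contains the identity and is closed under multiplication, so it is a group. It contains $(\{(1,s)\},s)$ for each $s\in S$.

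If $(\phi,b)\in\Gamma$ and $b\ne1$, then $1$ and $b$ are the only vertices of odd degree in $\phi$. They therefore lie in the same component of $\phi$. So in all cases $b$ is a product of at most $|\phi|$ elements of $S\cup S^{-1}$.

*The action.* Let $\Omega=(\{1,\dots,q\}\times A)^{\mathcal E}$. If $\omega(e)=(i,\alpha)$, call $e$ *marked* when $i=1$, and call $\alpha$ its *label*. Let $[\omega,\phi]\in A$ be the sum of the labels of the marked edges in $\phi$. This is additive in $\phi$, and $[b\omega,b\phi]=[\omega,\phi]$ for the natural action of $B$ on $\Omega$.

Let $\Gamma$ act on pairs $(\omega,\xi)\in\Omega\times B^A$ by
$$(\phi,b)\cdot(\omega,\xi)=\big(b\omega,\ \alpha\mapsto b\,\xi(\alpha+[b\omega,\phi])\big).$$
This is an action because
$$[bb'\omega,\phi]+[b'\omega,\phi']=[bb'\omega,\phi+b\phi'].$$
Put $W=\Omega\times B^A\times Z\times\Gamma$. Let $\Gamma$ act trivially on the factor $Z$ and by left multiplication on the last factor, so that the action on $W$ is free. Define
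$$\pi(\omega,\xi,z,\gamma')=\xi(0)z.$$
This pushes the uniform measure forward to the uniform measure, so its fibres have equal size.

*The coefficients.* Fix $\gamma=(\phi,b)$ and let $w=(\omega,\xi,z,\gamma')$ be uniform in $W$. The left side of (3) is $\mathbb E\,u(\pi(w))\,v(\pi(\gamma w))$. Here
$$\pi(w)=\xi(0)z,\qquad\pi(\gamma w)=b\,\xi(\alpha)z,\qquad\alpha=[b\omega,\phi],$$
and $\alpha$ is independent of $(\xi,z)$.

If $\alpha=0$, the second point is the image of the first under $b$. Given a nonzero value of $\alpha$ and given $z$, the two points are independent and uniform in the class of $z$. Thus (3) holds with $b_\gamma=b$ and $c_\gamma=\mathbb P(\alpha=0)$.

The sum $\alpha$ is zero if $\phi$ has no marked edge, and is otherwise uniform in $A$. Hence
$$c_\gamma=(1-1/q)^{|\phi|}+\frac{1-(1-1/q)^{|\phi|}}{|A|}.$$
This is at least $1-\epsilon$ when $|\phi|=1$, and at most $\epsilon$ when $|\phi|>\ell$. Both assertions follow. ∎

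### 4.2 Proof of Theorem 3.3

It suffices to construct an $(E,8\epsilon)$-model, with the stated bound on $p_\Gamma$, for each $\epsilon\in(0,1)$. Let $\ell$ be given by Lemma 4.1. The set $\{g_E:g\in G\}$ is bounded in a finite-dimensional space. So there is a finite $F\subseteq G$ such that $\{g_E:g\in F\}$ is $\epsilon$-dense in it.

*Step 1: the classes.* Let $P$ be the orthogonal projection onto the $G$-invariant functions. For a tuple $z\in H^k$, the point of least norm in the closed convex hull of $Gz$ is invariant. It equals $Pz$, because $P$ is constant on this hull. (This is the Alaoglu–Birkhoff ergodic theorem.) Taking $z$ to be a basis of $E$, we find a convex combination $\kappa$ of elements of $G$ with
$$\|P_E-\kappa_E\|\le\epsilon.$$

An invariant function in $H$ is approximated by simple functions built from its level sets, and these sets are invariant up to null sets. Hence there are disjoint invariant sets $Q_1,\dots,Q_r$ of finite positive measure such that the projection $P'$ onto the span of their indicators satisfies
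$$\|P'_E-P_E\|\le\epsilon.$$
We allow $r=0$. If $\mu(X)<\infty$, we arrange that the $Q_i$ cover $X$.

*Step 2: rounding.* For $k=1,2,\dots$, choose disjoint finite unions of pixels $Q_i^k$ with $\mu(Q_i^k\triangle Q_i)\to0$. By Lemma 2.3, choose pixel permutations $s_g^k\to g$ for $g\in F$. For each $k$, use a common resolution divisible by $k!$.

We may assume that $s_g^k$ preserves every $Q_i^k$. Indeed, $s_g^kQ_i^k$ and $Q_i^k$ contain equally many pixels, so this can be arranged by composing with a pixel permutation supported on $\bigcup_i(s_g^kQ_i^k\triangle Q_i^k)$. The measure of that set tends to zero because the $Q_i$ are invariant. The correcting permutation therefore tends strongly to the identity.

Choose a window containing $[0,k)\cap X$, the sets $Q_i^k$, and the supports of the $s_g^k$. Let $Q_0^k$ be the complement of $\bigcup_{i\ge1}Q_i^k$ in the window. If $\mu(X)<\infty$, then $\mu(Q_0^k)\to0$. Otherwise, enlarge the window so that $\mu(Q_0^k)\to\infty$. In either case the normalized indicator of $Q_0^k$, omitted if the set is empty, tends weakly to zero. So the projection onto the span of the indicators of $Q_0^k,\dots,Q_r^k$ tends strongly to $P'$.

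Fix a large $k$ and drop it from the notation. Write $\Pi$ for this last projection, $Z$ for the set of pixels in the window, and $p$ for the projection onto the span of their indicators. For $k$ large enough:

- $\|(\mathrm{id}-p)|_E\|\le\epsilon$;
- $\|\Pi_E-\kappa_E\|\le3\epsilon$;
- every word $b$ of length at most $\ell$ in the $s_g^{\pm1}$ satisfies $\|b_E-g'_E\|\le\epsilon$, where $g'\in G$ is the corresponding word in $F\cup F^{-1}$.

The last condition can be met because there are finitely many such words and $\ell$ does not depend on $k$.

*Step 3: damping.* Apply Lemma 4.1 to $Z$, with the classes just constructed and $S=\{s_g:g\in F\}$. Split each pixel $z$ into equal subpixels indexed by $\pi^{-1}(z)$. This realizes $\Gamma$ as a pixel group. The range of $p_\Gamma$ contains that of $p$, so $\|(\mathrm{id}-p_\Gamma)|_E\|\le\epsilon$.

Identity (3) reads $p\gamma p=c_\gamma b_\gamma p+(1-c_\gamma)\Pi$. Consequently
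$$\big\|\gamma_E-c_\gamma(b_\gamma)_E-(1-c_\gamma)\Pi_E\big\|\le3\epsilon. \tag{4}$$

To check (a), let $g\in F$, and choose $\gamma$ with $b_\gamma=s_g$ and $c_\gamma\ge1-\epsilon$. Then (4) gives $\|\gamma_E-g_E\|\le6\epsilon$. By the choice of $F$, every element of $G$ is matched within $7\epsilon$.

To check (b), let $\gamma\in\Gamma$. If $c_\gamma\le\epsilon$, then (4) gives $\|\gamma_E-\kappa_E\|\le8\epsilon$. Otherwise $b_\gamma$ is a word of length at most $\ell$. With $g'\in G$ the corresponding word, $\gamma_E$ is within $6\epsilon$ of $(c_\gamma g'+(1-c_\gamma)\kappa)_E$. ∎

## 5 Learning symmetries from data

The construction above takes $G$ as given. We now show that samples suffice.

Fix a σ-compact set $\mathcal K\subseteq\operatorname{Aut}(X,\mu)$ of candidate symmetries. On $\mathbb R^d$ one may take all volume-preserving affine maps. On a compact Riemannian manifold one may take all measure-preserving bi-Lipschitz homeomorphisms, by the Arzelà–Ascoli theorem.

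We observe independent copies of a random pair $(u,y)\in U\times V$. We assume that the law $\nu$ of $u$ has full support, that $\mathbb E\|y\|^2<\infty$, and that $\mathbb E[y\mid u]=f(u)$ for a Lipschitz map $f$. Several tasks can be treated as several output channels.

**Theorem 5.1.** *There is a measurable rule, depending only on $\mathcal K$, that maps $n$ samples to a pixel group $\Gamma_n$ and a $\Gamma_n$-convolutional network $f_n$, such that under the above assumptions, almost surely:*

1. *$f_n\to f$;*
2. *every $g\in\operatorname{Sym}(f)\cap\mathcal K$ is a limit of elements $\gamma_n\in\Gamma_n$;*
3. *every subsequential limit of elements $\gamma_n\in\Gamma_n$ lies in $\operatorname{Sym}(f)$.*

*In particular, $\Gamma_n\to\operatorname{Sym}(f)$ geometrically if the group generated by $\operatorname{Sym}(f)\cap\mathcal K$ is dense in $\operatorname{Sym}(f)$.*

The proof combines Theorem 3.1 with tests that are eventually correct, in the spirit of Dembo and Peres [DP94].

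*Proof.* The rule updates its output only when $n$ is a power of two, and below $n$ ranges over these values. Whenever a required choice is impossible, the output is arbitrary.

*Confidence sets.* Fix a dense sequence $(a_j)$ in $U$, and enumerate the balls with centres $a_j$ and radii $1/l$, $l\in\mathbb N$, as $B_1,B_2,\dots$. Put
$$\theta_k(\nu,f)=\Big(\nu(B_k),\ \int_{B_k}f\,d\nu\Big).$$
Let $\hat\theta_k$ be the empirical mean of $(1,y)\mathbf 1\{u\in B_k\}$, rounded within $1/n$ to a fixed countable dense set. The output depends on the data only through finitely many $\hat\theta_k$, so the rule is measurable.

The mean squared error of $\hat\theta_k$ is $O(1/n)$, uniformly in $k$. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely
$$\|\hat\theta_k-\theta_k(\nu,f)\|\le n^{-1/4}\quad\text{for all }k\le\log n \tag{5}$$
holds for all large $n$. We work on this event.

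Let $\mathcal V_n(\Lambda)$ be the set of $\Lambda$-Lipschitz maps $f'$ such that $(\nu',f')$ satisfies (5) for some probability measure $\nu'$. For fixed $\Lambda$, any maps $f'_n\in\mathcal V_n(\Lambda)$, chosen along any subsequence, converge to $f$. To see this, note that $\nu(B_k)>0$, so the $\nu'_n$-average of $f'_n$ over $B_k$ tends to the $\nu$-average of $f$. Comparing these averages with the values at the centre gives
$$\limsup_n\|f'_n(a_j)-f(a_j)\|\le\frac{\Lambda+\operatorname{Lip}(f)}{l}$$
for all $j$ and $l$. The common Lipschitz bound then gives $f'_n\to f$.

It follows that $\mathcal V_n(\Lambda)$ is eventually empty if $\Lambda<\operatorname{Lip}(f)$. Otherwise it eventually contains $f$. Let $\Lambda_n$ be the least positive integer for which it is nonempty, put $\mathcal V_n=\mathcal V_n(\Lambda_n)$, and pick $\hat f_n\in\mathcal V_n$. Eventually $\Lambda_n$ is a constant $\Lambda\ge\operatorname{Lip}(f)$ and $f\in\mathcal V_n$. Also $\hat f_n\to f$.

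*Testing symmetries.* Choose compact sets $C_1,C_2,\dots\subseteq\mathcal K$ such that each point of $\mathcal K$ lies in sets $C_i$ of arbitrarily small diameter. *Accept* $C_i$ at time $n$ if some member of $\mathcal V_n$ commutes with some element of $C_i$.

If $C_i$ meets $\operatorname{Sym}(f)$, it is accepted for all large $n$. Conversely, if $C_i$ is accepted infinitely often, then compactness and Lemma 2.2 show that it meets $\operatorname{Sym}(f)$. So each test is eventually correct.

*The output.* Say that a pair $(h,\Gamma)$ in the ansatz *reaches level $m$* if:

- $d(\Gamma,C_i)\le1/m$ for every accepted $C_i$ with $i\le m$;
- $\|h(w)-\hat f_n(a_j)\|\le2\Lambda_n\|w-a_j\|+1/m$ whenever $j\le m$ and $\|w-a_j\|\le1$.

Output a pair $(f_n,\Gamma_n)$ that reaches the largest possible level $m_n\le n$.

Fix $m$, and apply Theorem 3.1 and Lemma 3.4 to the group $\operatorname{Sym}(f)\cap\operatorname{Aut}(X,\mu)$. We obtain a pair that meets both conditions with the true test outcomes, with $f$ and $\Lambda$ in place of $\hat f_n$ and $\Lambda_n$, and with $1/(2m)$ in place of $1/m$. This pair reaches level $m$ for all large $n$. Hence $m_n\to\infty$.

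If $w_n\to w$ and $\|w-a_j\|<1$, the second condition gives
$$\limsup_n\|f_n(w_n)-f(w)\|\le3\Lambda\|w-a_j\|.$$
Density of $(a_j)$ proves assertion 1. If $g\in\operatorname{Sym}(f)\cap C_i$, the first condition gives $\limsup_n d(g,\Gamma_n)\le\operatorname{diam}C_i$, which proves assertion 2. Assertion 3 follows from Lemma 2.2. Finally, being a limit of elements $\gamma_n\in\Gamma_n$ is preserved by products, by inverses in $\operatorname{Aut}(X,\mu)$, and by limits. ∎

## 6 The cost of non-abelian symmetry

The circle is approximated to accuracy $\epsilon$ by a cyclic group of order $O(1/\epsilon)$. The group in Example 1.1 is far larger. We show that no construction achieves polynomial order, even if only condition (a) of Definition 3.2 is required.

**Theorem 6.1.** *Let a compact connected Lie group $G$ act continuously and orthogonally on $H$. Let $E$ be a finite-dimensional invariant subspace such that the image $G_E\le O(E)$ is non-abelian. If $\epsilon_n\to0$ and finite orthogonal groups $\Gamma_n$ satisfy condition (a) for $(E,\epsilon_n)$, then*
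$$\frac{\log|\Gamma_n|}{\log(1/\epsilon_n)}\longrightarrow\infty .$$

We use two known results. Jordan's theorem gives an integer $J$, depending only on $\dim E$, such that $J$-th powers commute in every finite subgroup of $O(E)$. The second result is [BGT12, Theorem 1.6] applied to the set $A^2$ below, which is an approximate group by Ruzsa's covering lemma.

**Theorem 6.2** (Breuillard–Green–Tao). *For every $K$ there is $C$ with the following property. Let $A$ be a finite symmetric subset of a group, containing the identity, with $|A^5|\le K|A|$. Then there are subgroups $N\trianglelefteq\Delta$ such that $N\subseteq A^8$, the quotient $\Delta/N$ is nilpotent of class at most $C$, and $A$ is covered by $C$ left cosets of $\Delta$.*

*Proof of Theorem 6.1.* Suppose, after passing to a subsequence, that $|\Gamma_n|\le\epsilon_n^{-D}$. Let $p$ be the projection onto $E$. The function $\lambda(\gamma)=\|\gamma p\gamma^{-1}-p\|$ is subadditive and invariant under inversion. Put
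$$A_n(r)=\{\gamma\in\Gamma_n:\lambda(\gamma)\le r\}.$$
If $\|\gamma_E-g_E\|\le\epsilon_n$ for some $g\in G$, then $\|(\gamma-g)p\|\le\sqrt{2\epsilon_n}$. So $\lambda(\gamma)\le\epsilon_n^{1/3}$ for large $n$.

Consider the radii $r=5^j\epsilon_n^{1/3}\le\epsilon_n^{1/4}$ with $j\ge0$. There are at least $\frac1{12}\log_5(1/\epsilon_n)$ of them, and the ratios $|A_n(5r)|/|A_n(r)|$ have product at most $|\Gamma_n|$. So some such radius $r_n$ has ratio at most $5^{12D}$. Apply Theorem 6.2 to $A_n(r_n)$. This gives $N_n\trianglelefteq\Delta_n\le\Gamma_n$, with $C$ independent of $n$.

Call a sequence $\gamma_n\in\Gamma_n$ *tight* if $\lambda(\gamma_n)\to0$. Tight sequences form a group. Fix a nonprincipal ultrafilter, and let $\Phi((\gamma_n))$ be the limit of $(\gamma_n)_E$ along it. Since
$$\|(\gamma\gamma')_E-\gamma_E\gamma'_E\|\le\lambda(\gamma'),$$
the map $\Phi$ is a homomorphism from the tight sequences to $O(E)$.

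Let $L$ be the image of the tight sequences in $\prod\Delta_n$. All sequences in $\prod N_n$ are tight, since $\lambda\le8r_n$ on $N_n$. Let $M$ be their image. Then $M\trianglelefteq L$ and $L/M$ is nilpotent.

We claim that $J$-th powers commute in $M$. The average of $\gamma p\gamma^{-1}$ over $N_n$ is self-adjoint, commutes with $N_n$, and is within $8r_n$ of $p$. Its spectral projection for $(1/2,\infty)$ therefore tends to $p$ in norm, and eventually has rank $\dim E$. Jordan's theorem applies to the action of $N_n$ on the range of this projection. Passing to the limit proves the claim.

Next, $L\cap G_E$ has index at most $C$ in $G_E$. Indeed, by (a), any $C+1$ elements of $G_E$ are images of sequences in $\prod A_n(r_n)$. Along the ultrafilter, two of these sequences lie in the same left coset of $\Delta_n$.

Let $S$ be the commutator subgroup of $G_E$. It is a nontrivial compact connected semisimple Lie group, so it is perfect and divisible. A divisible group has no proper subgroup of finite index, so $S\le L$. Since $S$ is perfect and $L/M$ is nilpotent, $S\le M$. Every element of $S$ is a $J$-th power in $S$, so $S$ is abelian. This is a contradiction. ∎

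A free action needs at least as many pixels as the group has elements. So convolution in the regular representation needs superpolynomially many pixels to approximate $SO(3)$, whereas the non-free weight sharing of Example 1.1 needs only $O(\epsilon^{-5})$.

The argument for $M$, applied with $N_n=\Gamma_n$, also shows that $\max_{\gamma\in\Gamma_n}\lambda(\gamma)$ cannot tend to zero, however large the groups are. Elements that move coarse signals far out of $E$ are unavoidable.

## 7 Future work

The main remaining questions are quantitative. For $SO(3)$, the least order of a model lies between the superpolynomial bound of Theorem 6.1 and the bound $\exp(\epsilon^{-O(1)})$ of Example 1.1. For non-amenable groups our construction is enormous, and we do not know whether polynomially many pixels can suffice.

The rule in Theorem 5.1 searches the whole ansatz, and we prove no convergence rate for it. It remains to find a tractable version, and to decide whether the σ-compact class of candidates can be dispensed with. Finally, we have treated groups and their closures. The corresponding question for arbitrary semigroups is open.
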